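# A SHORT CONVERGENCE PROOF FOR DISCRETE DYNAMIC PROGRAMMING IN MULTIOBJECTIVE FINITE HORIZON OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guigue, Ahmadi, Hayes, and Langlois approximate a multiobjective optimal control problem by discretizing first the time and then the state. The data are bounded, continuous, and Lipschitz in the state, the control space is compact, and costs are ordered by a closed pointed convex cone. Their main result states that, for a fixed time step, the computed sets converge in the Hausdorff sense to the minimal element set of the time-discrete problem, provided that weakly minimal elements are minimal at every stage and reachable state. This paper gives a short, self-contained proof. Two set inclusions are carried through the recursion with an explicit error, and a single limit is taken at the end. It is then enough that weakly minimal elements be minimal in the time-discrete objective space of the initial point. The dynamic programming equation and the convergence of the samples built by halving the time step are also reproved.

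**Key words.** multiobjective optimal control, dynamic programming, ordering cone, approximate Pareto set, Hausdorff convergence

**AMS subject classifications.** 49M25, 90C29, 49L20

## 1. Introduction

A controlled system is often judged by several criteria at once. A robot arm in a wind tunnel, for instance, should keep its joint speeds low while disturbing the flow as little as possible [7]. The cost of a trajectory is then a vector, and in general no trajectory is best for all criteria. When costs are compared through a convex cone $D\subset\mathbf R^p$, solving the problem means finding the minimal element set, which consists of the costs that cannot be improved upon. For $D=\mathbf R^p_+$ this is the Pareto front.

Guigue, Ahmadi, Hayes, and Langlois [7] approximate this set by an Euler discretization in time followed by dynamic programming with a state grid. Their main result [7, Proposition 7.1 and Corollary 7.2] is the Hausdorff convergence of the second step, assuming that weakly minimal elements are minimal at every stage and reachable state. Their proof characterizes Hausdorff convergence by sequences of points, deduces the continuity of the minimal element map, derives the dynamic programming equation from four further lemmas, and then applies continuity at each stage. Guigue later obtained a Lipschitz estimate for the minimal element map under a stronger hypothesis [5, Proposition 4.13]. He also used viability theory to prove convergence of the epigraphs for a different scheme when $D=\mathbf R^p_+$ [6]. Set-valued Bellman principles have recently been studied for Markov decision processes [3]. We know of no other proof of the main result of [7].

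The proof given here needs no continuity at the intermediate stages. We compare the computed set with the whole objective space, rather than with its minimal elements, by means of two inclusions. These inclusions survive the removal of dominated points without any further hypothesis, so the errors simply add up. With zero error they give the dynamic programming equation. Since the exact and the computed sets both satisfy them, one argument also controls both halves of the Hausdorff distance.

The ingredients have precedents. Covering a set up to domination and a tolerance is the idea behind approximate Pareto sets [9, 12]; see [13, Definition 2.4] for an additive form, [4, Appendix F] for a similar notion for sums of finite planar sets, and [8] for rounding within dynamic programming. With zero tolerance, our two inclusions are those of [7, Lemma 6.5]. The use of the interior of the cone in the limit argument comes from the stability theory of minimal elements [10, 11] and appears in [7, Proposition 3.9]. An exchange of the roles of two sets is used in [5, Proposition 4.13]. Our contribution is the shorter proof obtained by combining these ideas. No result of these papers is assumed.

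The problem is stated in section 2, and section 3 proves the three facts about ordered sets that we need. Section 4 introduces the time discretization. Section 5 reproves the other convergence result of [7], which concerns samples obtained by halving the time step. Section 6 derives the dynamic programming equation, and section 7 proves the main result, Theorem 7.2. Variants are treated in section 8. The main result does not depend on sections 5 and 8.

## 2. The multiobjective optimal control problem

Let $T>0$ and let $U\subset\mathbf R^m$ be nonempty and compact. The dynamics $f:\mathbf R^n\times U\to\mathbf R^n$ and the running cost $L:\mathbf R^n\times U\to\mathbf R^p$ are continuous and bounded in Euclidean norm by $M_f$ and $M_L$. They are Lipschitz in the state, uniformly in the control, with constants $K_f,K_L>0$. A measurable control $u:[0,T]\to U$ has the cost

$$J(u)=\int_0^T L(x(t),u(t))\,dt,\qquad\text{where } \dot x=f(x,u),\quad x(0)=x_0 .$$

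The set of these costs is the *objective space* $Y(x_0)$.

Let $D\subset\mathbf R^p$ be a closed convex cone with $D\cap(-D)=\{0\}$. Its interior may be empty. We write $y\preceq z$ when $z-y\in D$. This is a partial order, and

$$D+D=D,\qquad \operatorname{int}D+D\subset\operatorname{int}D,\qquad 0\notin\operatorname{int}D .$$

**Definition 2.1.** *A point $z$ of a set $K\subset\mathbf R^p$ is* minimal *if no $y\in K$ satisfies $z-y\in D\setminus\{0\}$. It is* weakly minimal *if no $y\in K$ satisfies $z-y\in\operatorname{int}D$.*

These points form the sets $\mathcal E(K)\subset\mathcal E_w(K)$. In [7], $\mathcal E_w(K)$ is written $\mathcal E(K,\operatorname{int}(D)')$. The control problem is to determine $V(x_0)=\mathcal E(\operatorname{cl}Y(x_0))$.

## 3. Preliminaries on minimal elements

This section introduces the approximate fronts on which the proof rests. Proposition 3.3 shows that they are preserved by a step of dynamic programming, and Proposition 3.4 gives a condition for their convergence. We denote by $B$ the closed unit ball of $\mathbf R^p$. The Hausdorff distance between nonempty bounded sets is

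$$\mathcal H(A,A')=\max\Big\{\sup_{a\in A}\operatorname{dist}(a,A'),\ \sup_{a'\in A'}\operatorname{dist}(a',A)\Big\}.$$

We begin with the classical external stability property and its usual proof (cf. [2, 10]).

**Lemma 3.1.** *If $K\subset\mathbf R^p$ is compact, then $K\subset\mathcal E(K)+D$.*

*Proof.* For $y\in K$, the set $K_y=K\cap(y-D)$ is nonempty and compact. As $z$ runs through a nonempty chain in $K_y$, the sets $K_z\subset K_y$ are nested. They therefore have a common point, which is a lower bound for the chain. By Zorn's lemma $K_y$ has a minimal element, and by transitivity this element is minimal in $K$. ∎

**Definition 3.2.** *Let $K\subset\mathbf R^p$ be nonempty and compact, and let $\varepsilon\ge0$. A set $A$ is an* $\varepsilon$-front *of $K$ if no two distinct points of $A$ are comparable and*

$$A\subset K+\varepsilon B,\qquad K\subset A+D+\varepsilon B. \tag{3.1}$$

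By Lemma 3.1, $\mathcal E(K)$ is a $0$-front of $K$. *It is the only one.* Indeed, if $A$ and $A'$ are $0$-fronts and $a\in A$, then (3.1) gives $a''\preceq a'\preceq a$ with $a'\in A'$ and $a''\in A$. This forces $a''=a$, so $a=a'\in A'$. By symmetry, $A=A'$.

**Proposition 3.3.** *Let $K=\bigcup_{i\in I}(c_i+K_i)$, where $I$ is any index set, $c_i\in\mathbf R^p$, and $K$ and all the $K_i$ are nonempty and compact. Suppose that $A_i$ is an $\varepsilon$-front of $K_i$ and that $\|c_i'-c_i\|\le\delta$ for every $i$. Put $S=\bigcup_{i\in I}(c_i'+A_i)$. Then $\mathcal E(\operatorname{cl}S)$ is an $(\varepsilon+\delta)$-front of $K$.*

*Proof.* Translating the inclusions (3.1) and taking unions gives

$$S\subset K+(\varepsilon+\delta)B,\qquad K\subset S+D+(\varepsilon+\delta)B .$$

The set $K+(\varepsilon+\delta)B$ is compact. Hence $\operatorname{cl}S$ is compact, and the first inclusion holds with $\mathcal E(\operatorname{cl}S)$ in place of $S$. So does the second, because $S\subset\mathcal E(\operatorname{cl}S)+D$ by Lemma 3.1. Finally, distinct minimal elements are never comparable. ∎

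**Proposition 3.4.** *Let $K$ be nonempty and compact with $\mathcal E_w(K)=\mathcal E(K)$. If $A_j$ is an $\varepsilon_j$-front of $K$ and $\varepsilon_j\to0$, then $\mathcal H(A_j,\mathcal E(K))\to0$.*

*Proof.* We show that $\sup_{a\in A_j}\operatorname{dist}(a,A_j')\to0$ for any two sequences $(A_j)$ and $(A_j')$ of $\varepsilon_j$-fronts of $K$. This suffices, since either sequence may be taken constant and equal to $\mathcal E(K)$.

Suppose instead that, along a subsequence, there are $a_j\in A_j$ with $\operatorname{dist}(a_j,A_j')\ge\eta>0$. By (3.1) there are $a_j'\in A_j'$ with $a_j-a_j'\in D+2\varepsilon_jB$. Along a further subsequence, $a_j\to a\in K$ and $a_j'\to a'\in K$. Then $a'\preceq a$ and $\|a-a'\|\ge\eta$, so $a$ is not minimal in $K$. By hypothesis, $a-y\in\operatorname{int}D$ for some $y\in K$.

Using (3.1) again, choose $b_j\in A_j$ and $y_j\to y$ with $b_j\preceq y_j$. For large $j$,

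$$a_j-b_j=(a_j-y_j)+(y_j-b_j)\in\operatorname{int}D+D\subset D\setminus\{0\}.$$

Thus $A_j$ contains two distinct comparable points, a contradiction. ∎

## 4. The discretization in time

We now set up the time-discrete problem of [7]. Fix $h=T/N$ and put $F(x,u)=x+hf(x,u)$. Starting from $x_k=x$ at stage $k$, controls $u_k,\dots,u_{N-1}$ generate the states $x_{i+1}=F(x_i,u_i)$. The *discrete objective space* and its minimal element set are

$$Y_k(x)=\Big\{h\sum_{i=k}^{N-1}L(x_i,u_i):\ u_k,\dots,u_{N-1}\in U\Big\},\qquad V_k(x)=\mathcal E(Y_k(x)),$$

with $Y_N(x)=V_N(x)=\{0\}$. A superscript $h$ is added when the step varies.

The set $Y_k(x)$ is a continuous image of $U^{N-k}$, so it is nonempty and compact and no closure is needed. Separating the first term of the sum gives

$$Y_k(x)=\bigcup_{u\in U}\big(hL(x,u)+Y_{k+1}(F(x,u))\big),\qquad k<N. \tag{4.1}$$

Given a compact set $X_0$ of initial states containing $x_0$, the reachable states form the compact sets $X_{k+1}=F(X_k\times U)$.

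## 5. Convergence of samples as the time step is halved

Following Bellman [1], the authors of [7] use the steps $h_r=T/2^r$ to construct a sequence of minimal costs, called a sample. Lemma 5.1 provides the estimate behind the construction, and Proposition 5.2 proves convergence.

**Lemma 5.1.** *Let $2hq=T$. The cost of $(u_0,\dots,u_{q-1})$ with step $2h$ and the cost of $(u_0,u_0,\dots,u_{q-1},u_{q-1})$ with step $h$, both from $x_0$, differ by at most $C_0h$, where $C_0=K_LM_f(e^{K_fT}-1)/(2K_f)$.*

*Proof.* Let $(\xi_j)$ be the coarse trajectory and $(x_i)$ the fine one, and put

$$\sigma_j=2\|x_{2j}-\xi_j\|+hM_f .$$

For $j<q$ we have $\|x_{2j}-\xi_j\|+\|x_{2j+1}-\xi_j\|\le\sigma_j$. Hence $\|x_{2j+2}-\xi_{j+1}\|\le\|x_{2j}-\xi_j\|+hK_f\sigma_j$, that is, $\sigma_{j+1}\le(1+2hK_f)\sigma_j$. Since $\sigma_0=hM_f$, the costs differ by at most

$$hK_L\sum_{j<q}\sigma_j\le h^2K_LM_f\,\frac{(1+2hK_f)^q-1}{2hK_f}\le C_0h .\qquad ∎$$

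Fix any $C\ge C_0$; Procedure 1 of [7] uses $C=6C_0$. Start from any $r_0\ge0$ and any $z_{r_0}\in V_0^{h_{r_0}}(x_0)$, and repeat the following steps.

*Step 1.* Choose $y_{r+1}\in Y_0^{h_{r+1}}(x_0)$ with $\|y_{r+1}-z_r\|\le Ch_{r+1}$. This is possible by Lemma 5.1.

*Step 2.* Choose $z_{r+1}\in V_0^{h_{r+1}}(x_0)$ with $z_{r+1}\preceq y_{r+1}$. This is possible by Lemma 3.1.

**Proposition 5.2** (cf. [7, Proposition 5.7]). *Every sequence $(z_r)$ constructed in this way converges.*

*Proof.* Summing the relations $z_i-z_{i+1}\in D+Ch_{i+1}B$ gives

$$\operatorname{dist}(z_r-z_s,D)\le Ch_r\qquad(s>r).$$

Let $z$ and $z'$ be cluster points. Letting $z_s\to z'$ and then $z_r\to z$ along subsequences gives $z-z'\in D$. By symmetry $z'-z\in D$, so $z=z'$. The sequence is bounded by $TM_L$ and has only one cluster point, so it converges. ∎

## 6. The discrete dynamic programming equation

The dynamic programming equation is the case of Proposition 3.3 in which there is no error. After deriving it, we use it to express the hypothesis of [7] in terms of the sets $Y_k(x)$.

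**Proposition 6.1** (cf. [7, Proposition 6.1 and Corollary 6.6]). *For $0\le k<l\le N$ and $x_k=x$,*

$$V_k(x)=\mathcal E\Big(\operatorname{cl}\bigcup_{u_k,\dots,u_{l-1}\in U}\Big(h\sum_{i=k}^{l-1}L(x_i,u_i)+V_l(x_l)\Big)\Big).$$

*Proof.* With $Y_l(x_l)$ in place of its $0$-front $V_l(x_l)$, the union equals $Y_k(x)$. By Proposition 3.3 the right-hand side is a $0$-front of $Y_k(x)$, and $V_k(x)$ is the only one. ∎

In particular,

$$V_k(x)=\mathcal E(Z_k(x)),\qquad\text{where } Z_k(x)=\operatorname{cl}\bigcup_{u\in U}\big(hL(x,u)+V_{k+1}(F(x,u))\big)\subset Y_k(x). \tag{6.1}$$

In the notation of [7], $Z_k(x)=\operatorname{cl}\widetilde Y_h^{k,k}(x)$ and $V_k(x)=\widetilde V_h^{k,k}(x)$. The hypothesis of [7, Proposition 7.1], on which [7, Corollary 7.2] also rests, is

$$\mathcal E_w(Z_k(x))=\mathcal E(Z_k(x))\qquad\text{for all } k<N \text{ and } x\in X_k. \tag{H}$$

**Lemma 6.2.** *If* (H) *holds, then $\mathcal E_w(Y_k(x))=V_k(x)$ for all $k\le N$ and $x\in X_k$.*

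*Proof.* We use backward induction, the case $k=N$ being trivial. Note that a weakly minimal point of a set remains weakly minimal in every subset containing it. Let $y\in\mathcal E_w(Y_k(x))$, and write $y=hL(x,u)+y'$ as in (4.1). Then $y'$ is weakly minimal in $Y_{k+1}(F(x,u))$, hence minimal there by induction. Thus $y$ belongs to the subset $Z_k(x)$ and is weakly minimal in it. By (H) and (6.1), $y\in V_k(x)$. ∎

## 7. The discretization in the state space

This section proves the main result. An error estimate is obtained first, without (H), and convergence follows from one application of Proposition 3.4.

Cover each $X_k$ by finitely many closed balls of radius at most $d$. For $x\in X_k$, let $\pi_k(x)$ be the center of any one of these balls that contains $x$. We use only the bound $\|\pi_k(x)-x\|\le d$. The scheme [7, (7.3)–(7.4)] is $\widehat V_N(x)=\{0\}$ and

$$\widehat V_k(x)=\mathcal E\Big(\operatorname{cl}\bigcup_{u\in U}\big(hL(\pi_k(x),u)+\widehat V_{k+1}(F(x,u))\big)\Big),\qquad k<N,\ x\in X_k. \tag{7.1}$$

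**Proposition 7.1.** *For all $k\le N$ and $x\in X_k$, the set $\widehat V_k(x)$ is an $\varepsilon$-front of $Y_k(x)$ with $\varepsilon=(N-k)hK_Ld$.*

*Proof.* This is clear for $k=N$. To pass from $k+1$ to $k$, apply Proposition 3.3 to the union (4.1), with $c_u=hL(x,u)$, $c_u'=hL(\pi_k(x),u)$, $A_u=\widehat V_{k+1}(F(x,u))$, and $\delta=hK_Ld$. ∎

**Theorem 7.2.** *Under the assumptions of section 2, fix $h=T/N$, a stage $k\le N$, and a state $x\in X_k$. If $\mathcal E_w(Y_k(x))=\mathcal E(Y_k(x))$, then*

$$\lim_{d\to0}\mathcal H\big(\widehat V_k(x),V_k(x)\big)=0 \tag{7.2}$$

*for every choice of the coverings and of the maps $\pi_i$. In particular, under* (H), *the limit (7.2) holds for all $k\le N$ and all $x\in X_k$.*

*Proof.* By Proposition 7.1, $\widehat V_k(x)$ is a $(TK_Ld)$-front of the compact set $Y_k(x)$, which does not depend on $d$. Proposition 3.4 gives (7.2). The last assertion follows from Lemma 6.2. ∎

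The last assertion is [7, Proposition 7.1], and its case $k=0$ is [7, Corollary 7.2].

Some hypothesis on weakly minimal elements is needed for (7.2). Take $T=1$, $X_0=U=[0,1]$, $f=0$, $D=\mathbf R^2_+$, and $L(x,u)=(-u\sin x,\,u)$. Then $Y_0(0)=\{0\}\times[0,1]$ and $V_0(0)=\{(0,0)\}$. If $\pi_k(0)=d\in(0,1]$ for every $k$, then (7.1) discards no point at $x=0$, and $\widehat V_0(0)$ is the segment from $(0,0)$ to $(-\sin d,1)$. Its Hausdorff distance from $V_0(0)$ is at least $1$.

## 8. Extensions

Three variants follow by the same method. We put $\Lambda=TK_Le^{K_fT}$ and use an immediate consequence of (3.1): for nonempty compact sets $K$ and $K'$,

$$\text{an $\varepsilon$-front of $K$ is an $(\varepsilon+\mathcal H(K,K'))$-front of $K'$.} \tag{8.1}$$

**8.1. Rounding in the dynamics.** The scheme (7.1) rounds the state only in the running cost. Suppose that each $\pi_k$ is defined on all of $\mathbf R^n$, still with $\|\pi_k(x)-x\|\le d$, and replace $F(x,u)$ in (7.1) by $F(\pi_k(x),u)$.

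The distance between two discrete trajectories with the same controls grows by a factor of at most $(1+hK_f)^N\le e^{K_fT}$. Hence $\mathcal H(Y_k(\pi_k(x)),Y_k(x))\le\Lambda d$. At each stage, apply Proposition 3.3 to $Y_k(\pi_k(x))$ with $\delta=0$, and then apply (8.1). By induction, the modified set $\widehat V_k(x)$ is an $((N-k)\Lambda d)$-front of $Y_k(x)$. Theorem 7.2 therefore holds for this scheme too.

**8.2. Simultaneous refinement.** The convergence of $Y_0^h(x_0)$ to $Y(x_0)$ is mentioned without proof in [7, section 5]. The standard Euler estimate supplies it and leads to the following result for the original scheme (7.1).

**Proposition 8.1.** *Under the assumptions of section 2, suppose that $\mathcal E_w(\operatorname{cl}Y(x_0))=V(x_0)$. Then $\mathcal H(\widehat V_0^h(x_0),V(x_0))\to0$ as $h$ and $d$ tend to zero, at arbitrary rates.*

*Proof.* By Proposition 7.1, (8.1), and Proposition 3.4, it suffices to show that $\mathcal H(Y_0^h(x_0),\operatorname{cl}Y(x_0))\to0$. All continuous and discrete trajectories from $x_0$ stay in the closed ball $X$ of radius $TM_f$ about $x_0$. The function

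$$\omega(a,b)=\max_{x\in X}\big(\|f(x,a)-f(x,b)\|+\|L(x,a)-L(x,b)\|\big)$$

is uniformly continuous on $U\times U$ and vanishes on the diagonal.

Let $u$ be a measurable control with trajectory $x(\cdot)$. Let $v$ be a discrete control with trajectory $\xi$ and cost $J_h(v)$, and regard $v$ and $\xi$ as step functions. With $\Omega=\int_0^T\omega(u(t),v(t))\,dt$, we have

$$\|x(t)-\xi(t)\|\le hM_f+\Omega+K_f\int_0^t\|x(s)-\xi(s)\|\,ds .$$

Gronwall's inequality bounds the left-hand side by $(hM_f+\Omega)e^{K_fT}$. Therefore

$$\|J(u)-J_h(v)\|\le\Omega+\Lambda(hM_f+\Omega).$$

Taking $u=v$ gives $Y_0^h(x_0)\subset Y(x_0)+\Lambda M_fhB$.

Conversely, fix $u$. Let $\bar u_h$ be the step function formed by the averages of $u$ over the time intervals, so that $\bar u_h\to u$ in $L^1$. On each interval, let $v$ be a point of $U$ nearest to $\bar u_h$. Then $\|v-u\|\le2\|\bar u_h-u\|$ pointwise, so $v\to u$ in measure and $\Omega\to0$. The $1$-Lipschitz functions $\operatorname{dist}(\cdot,Y_0^h(x_0))$ thus tend to zero pointwise on $Y(x_0)$, and hence uniformly on its compact closure. ∎

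**8.3. Time dependence and terminal cost.** Sections 5–7 also cover the problems discussed in [7, section 8]. If $f$ and $L$ are Lipschitz in time as well, append the time to the state and leave it unrounded.

For a terminal cost $g$ with Lipschitz constant $K_g$, add $g(x_N)$ to each discrete cost, so that $Y_N(x)=\{g(x)\}$, and set $\widehat V_N(x)=\{g(\pi_N(x))\}$. This adds $K_gd$ to the error in Proposition 7.1 and at most $K_g\sigma_q/2=O(h)$ to the error in Lemma 5.1. The costs remain bounded because the states stay within $TM_f$ of $x_0$. The proofs are otherwise unchanged.
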